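# Join Size Bounds from Entire Degree Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abo Khamis, Nakos, Olteanu and Suciu showed that an information inequality bounds the output of a join by a product of $\ell_p$-norms of degree sequences. The Degree Sequence Bound of Deeds et al. uses the sequences themselves, but applies only to Berge-acyclic queries.

We give a bound that uses entire degree sequences and applies to every join query. It lets each output tuple choose its own inequality from a finite family. A family with one member gives the $\ell_p$ theorem, and larger families can lower the exponent of the best $\ell_p$ bound by a factor that grows with the query. For every self-join-free query, cyclic or not, under bag semantics and with degree sequences on single columns, our bound equals the worst-case output size up to a query-dependent constant. For self-join-free queries under set semantics, it is tight up to a polylogarithmic factor when the sequences are simple, and up to $N^\varepsilon$ for arbitrary sequences and a suitable family of entropic inequalities. For a fixed query and family, a linear program of polylogarithmic size computes the bound within a constant factor.

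## 1 Introduction

A pessimistic cardinality estimator returns a guaranteed upper bound on the output size of a query, using statistics collected in advance. The AGM bound [6] uses relation sizes, and the PANDA bound [4] adds maximum degrees. Abo Khamis, Nakos, Olteanu and Suciu [1] generalized both. Their main theorem says that
$$\sum_i w_i\Big(\tfrac1{p_i}h(\mathbf U_i)+h(\mathbf V_i|\mathbf U_i)\Big)\ge h(\mathbf X)\quad\text{implies}\quad |Q|\le\prod_i\|\deg(\mathbf V_i|\mathbf U_i)\|_{p_i}^{w_i},\tag{1}$$
where the premise must hold for all entropic vectors $h$. This theorem underlies the LpBound estimator [17].

The Degree Sequence Bound (DSB) [8] takes the whole sequences as input. Under bag semantics it gives the exact worst case for Berge-acyclic queries, but it does not cover other queries. Recent surveys record this limitation and describe the two methods as incomparable [2, 3].

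In this paper we strengthen (1) so that it uses entire degree sequences. In the setting of the DSB, with unrestricted tuple multiplicities, the resulting bound determines the worst case up to a constant factor without any acyclicity assumption.

### 1.1 A Motivating Example

Consider a join on two columns, where $Z_1,Z_2$ are row identifiers:
$$Q=R(X,Y,Z_1)\wedge S(X,Y,Z_2).$$
Let $k\ge2$, and let both relations have $k^6$ rows. In each, column $X$ has degree sequence $(k^4,1,\dots,1)$ and column $Y$ has degree sequence $(k^2,\dots,k^2)$.

The query is not Berge-acyclic. To use the DSB we must drop a join condition, and either choice gives at least $k^8$.

Every $\ell_p$ bound is at least $k^7$. To see this, let both relations consist of $k^3$ pairs $(i,i)$, each in $k^2$ rows. The output has size $k^7$. No norm has increased: this is clear for $Y$, and for $X$ we have $k^{3+2p}\le k^{4p}+k^6-k^4$ in each of the ranges $p\le1$, $1\le p\le\frac32$ and $p\ge\frac32$.

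The output is in fact at most $2k^6$. Let $x_0$ be the frequent $X$-value of $S$. A row of $R$ with $X\ne x_0$ joins with at most one row of $S$. Each of the $k^4$ rows of $S$ with $X=x_0$ joins with at most $k^2$ rows of $R$. These two counts come from different inequalities:
$$\begin{aligned}h(XYZ_1)+h(YZ_2|X)&\ge h(XYZ_1Z_2),\\ h(X)+h(YZ_2|X)+h(XZ_1|Y)&\ge h(XYZ_1Z_2).\end{aligned}$$
In (1), a single inequality has to serve the whole output. We remove that restriction.

### 1.2 Problem Definition

Fix a full conjunctive query $Q(\mathbf X)=\bigwedge_{j\in[m]}R_j(\mathbf Y_j)$ with $n$ variables. We take the relation symbols to be distinct. The upper bounds remain valid with self-joins.

Fix also conditionals $(\mathbf V_i|\mathbf U_i)$, $i\in[s]$, that together mention every variable. Each has a *guard* $R_{j_i}$ with $\mathbf U_i\mathbf V_i\subseteq\mathbf Y_{j_i}$. The degree of a $\mathbf U_i$-value is the number of $\mathbf V_i$-values that occur with it in the guard. A conditional is *simple* if $|\mathbf U_i|\le1$.

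The statistics $\mathbf f=(f_1,\dots,f_s)$ are nonempty, finite, non-increasing sequences of positive integers, padded with zeros. We write $\mathbf D\models\mathbf f$ if, for all $i$ and $r$, the $r$-th largest degree of the $i$-th conditional in the database $\mathbf D$ is at most $f_i(r)$. Equivalently, for every $d>0$, the number of values of degree at least $d$ is at most
$$C_i(d)=|\{r: f_i(r)\ge d\}|.$$

Logarithms are in base 2. Let $N=\max_i\|f_i\|_1$. Let $K$ be the largest number of distinct values $\lfloor\log f_i(r)\rfloor$ among the positive entries of one sequence, so $K\le1+\log N$. Constants never depend on $\mathbf f$.

**Problem 1.** Determine $W(\mathbf f)=\max\{|Q(\mathbf D)|:\mathbf D\models\mathbf f\}$.

We speak of a *bag query with column statistics* when two conditions hold:

- Every atom $R_j$ has a variable $Z_j$, its row identifier, that occurs in no other atom.
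- Every conditional guarded by $R_j$ is $(\mathbf Y_j|\emptyset)$, or is $(\mathbf Y_j|X)$ for one variable $X\ne Z_j$.

This models a SQL equijoin over tables with duplicates, where we know table sizes and column frequencies. The shape of the query and the arities are arbitrary.

### 1.3 Main Results

**Contribution 1: A bound from entire degree sequences.** Let $\mathcal I$ be a finite nonempty set of pairs $(\boldsymbol\alpha,\boldsymbol\beta)\in\mathbb R_+^{2s}$, each of which gives an inequality valid for all entropic vectors:
$$\sum_{i\in[s]}\big(\alpha_i h(\mathbf U_i)+\beta_i h(\mathbf V_i|\mathbf U_i)\big)\ge h(\mathbf X).\tag{2}$$

A *box* is a pair $(\mathbf a,\mathbf b)\in\mathbb R_+^{2s}$. A database *lies in* the box if, for each $i$, the guard has at most $2^{a_i}$ values of $\mathbf U_i$, all of degree at most $2^{b_i}$. The best logarithmic bound that $\mathcal I$ gives for a box is
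$$\Lambda_{\mathcal I}(\mathbf a,\mathbf b)=\min_{(\boldsymbol\alpha,\boldsymbol\beta)\in\mathcal I}(\boldsymbol\alpha\cdot\mathbf a+\boldsymbol\beta\cdot\mathbf b).$$

A finitely supported random box *fits* $\mathbf f$ if it respects the degree sequences on average:
$$\mathbb E\big[2^{a_i}\,\mathbf 1\{2^{b_i}\ge d\}\big]\le C_i(d)\qquad\text{for all } i\in[s],\ d>0.\tag{3}$$
The *mixed bound* $M_{\mathcal I}(\mathbf f)$ is defined by
$$\log M_{\mathcal I}(\mathbf f)=\sup\big\{\mathbb E\,\Lambda_{\mathcal I}(\mathbf a,\mathbf b):(\mathbf a,\mathbf b)\text{ fits }\mathbf f\big\}.$$

**Theorem 1.1.** *The following hold for every query, all conditionals, and every such family $\mathcal I$.*

1. *If $\mathbf D\models\mathbf f$, then $|Q(\mathbf D)|\le|\mathcal I|\cdot M_{\mathcal I}(\mathbf f)$.*
2. *Let $w_i\ge0$ and $p_i\in(0,\infty]$. If $\Lambda_{\mathcal I}(\mathbf a,\mathbf b)\le\sum_iw_i(a_i/p_i+b_i)$ for all boxes, then $M_{\mathcal I}(\mathbf f)\le\prod_i\|f_i\|_{p_i}^{w_i}$.*

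If $\mathcal I$ consists of the premise of (1) alone, we recover (1) with constant 1.

There is also a canonical finite family $\mathcal I_\Gamma$, independent of $\mathbf f$, that captures all Shannon inequalities of the form (2); see Sec. 3. We write $\Lambda_\Gamma$ and $M_\Gamma$ for this family. By item 2, $M_\Gamma$ is at most every $\ell_p$ bound obtained from a Shannon inequality.

**Contribution 2: The worst case of every bag query.** Our main tightness result solves Problem 1 up to a constant factor in the setting of the DSB.

**Theorem 1.2.** *For every bag query with column statistics there is a constant $c>0$ such that, for all $\mathbf f$,*
$$c\cdot M_\Gamma(\mathbf f)\le W(\mathbf f)\le|\mathcal I_\Gamma|\cdot M_\Gamma(\mathbf f).$$

**Contribution 3: Tightness under set semantics.** For other queries and statistics, the exponent is still optimal.

**Theorem 1.3.**

1. *If all conditionals are simple, there is $c>0$ such that $W(\mathbf f)\ge cK^{-s}M_\Gamma(\mathbf f)$ for all $\mathbf f$.*
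2. *For arbitrary conditionals and every $\varepsilon>0$, there are a finite family $\mathcal I$ and $c>0$ such that $W(\mathbf f)\ge cN^{-\varepsilon}M_{\mathcal I}(\mathbf f)$ for all $\mathbf f$.*

Some dependence on $K$ is necessary in item 1 (Example 6.6). In item 2 we prove only that the family exists.

**Contribution 4: Computing the bound.** The counts $C_i(1),C_i(2),C_i(4),\dots$ determine the mixed bound up to a constant factor, through a linear program with $O(\log^{2s}N)$ variables (Sec. 5). Hence, for a fixed bag query with column statistics, $W(\mathbf f)$ can be approximated from these counts within a constant factor in polylogarithmic time.

**Closely related work.** Partitioning the input by degree and bounding each part separately is a known technique; see Joglekar and Ré [12], and the algorithms in [1, 4]. Summing over the parts introduces polylogarithmic factors, and Theorem 1.3 is close in spirit to that method. Theorems 1.1 and 1.2 have no such factors. Assigning probabilities to individual tuples also removes logarithmic factors in PANDAExpress [5], whose bound comes from one fixed inequality.

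The worst-case instance in [8] aligns values by rank. SafeBound [9] builds on it and handles cyclic queries through spanning trees. Our instance aligns values on a binary tree. Its analysis uses a spanning-forest inequality in the style of Chow and Liu [7], and an entropy argument for counting homomorphisms in the style of Kopparty and Rossman [13]. On Berge-acyclic queries the DSB keeps the advantage of being exact, and it can also use a limit on tuple multiplicities.

Other improvements of (1) collect additional statistics. Lin and Wang use moments of degrees along edges and walks [15, 16], and PartBound [10] uses partitions of the keys shared between relations. Degree sequences do not determine these statistics, so those bounds are in general incomparable with ours.

## 2 Applications

### 2.1 Cardinality Estimation

For the query of Sec. 1.1, Theorem 1.2 shows that our bound is $O(k^6)$. On larger queries, the ratio between the exponents of the $\ell_p$ bound and of ours can be arbitrarily large.

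**Example 2.1.** Let $Q=\bigwedge_{1\le u<v\le n}R_{uv}(X_u,X_v)$. In both directions of every atom, take the sequence $(k^2,1,\dots,1)$ with $k^2$ ones. It is the degree sequence of the symmetric edge relation of a star.

The relation $[k]\times[k]$ satisfies all the corresponding norm constraints, since $k^{p+1}\le k^{2p}+k^2$. So every $\ell_p$ bound is at least $k^n$.

The moments of [15, 16] do not help here. For walks on $t$ vertices with degree exponents summing to $P$, the moment of $[k]\times[k]$ is $k^{t+P}$. That of the star is $k^{2x}+k^{2y}$ for some $x+y=t+P$, which is larger.

Now consider a box. If some variable has $b_i=0$ for all conditionals on it, then it determines all other variables, and $\Lambda_\Gamma\le\max_ia_i$. Otherwise subadditivity gives $\Lambda_\Gamma\le\sum_ia_i\mathbf 1\{b_i>0\}$. For a random box that fits $\mathbf f$, Jensen's inequality and (3) give
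$$\mathbb E\max_ia_i\le\log\big(s(k^2+1)\big),\qquad \mathbb E[a_i\mathbf 1\{b_i>0\}]\le\mathbb E[2^{a_i}\mathbf 1\{b_i>0\}]\le1.$$
Thus $M_\Gamma=O(k^2)$ for every fixed $n$.

### 2.2 Query Evaluation

The reduction to PANDA used in [1] also meets the smaller bound. Here $\tilde O$ hides factors polylogarithmic in $|\mathbf D|$.

**Proposition 2.2.** *For a fixed query and fixed conditionals, if $\mathbf D\models\mathbf f$, then $Q(\mathbf D)$ can be computed in time $\tilde O(|\mathbf D|+M_\Gamma(\mathbf f))$.*

*Proof.* For each $i$ choose an integer $k_i\ge0$, and keep the tuples of the guard whose $\mathbf U_i$-value has degree in $[2^{k_i},2^{k_i+1})$ in $\mathbf D$. At most $(1+\log|\mathbf D|)^s$ choices leave all guards nonempty, and their outputs partition $Q(\mathbf D)$.

For such a choice put $a_i=\log C_i(2^{k_i})$. The deterministic box $(\mathbf a,\mathbf k)$ fits $\mathbf f$, and the subinstance lies in the box $(\mathbf a,\mathbf k+\mathbf 1)$. The latter therefore has $\Lambda_\Gamma\le\log M_\Gamma(\mathbf f)+O(1)$. PANDA [4] evaluates a full query on a database in a box $\mathbf z$ in time $\tilde O(|\mathbf D|+2^{\Lambda_\Gamma(\mathbf z)})$. ∎

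## 3 Background on Information Theory

A vector $h$ indexed by the subsets of $\mathbf X$ is *entropic* if it lists the marginal entropies of a finitely supported distribution. It is a *polymatroid* if $h(\emptyset)=0$ and $h$ is monotone and submodular. Entropic vectors are polymatroids, and *Shannon inequalities* are those valid for all polymatroids. We write $h(\mathbf V|\mathbf U)=h(\mathbf U\mathbf V)-h(\mathbf U)$.

We use Gibbs' inequality in the following form. For a distribution $\pi$ with entropy $H(\pi)$ and positive weights $\omega$ on the same finite set,
$$H(\pi)+\mathbb E_{x\sim\pi}\log\omega(x)\le\log\sum_x\omega(x).\tag{4}$$

The pairs $(\boldsymbol\alpha,\boldsymbol\beta)\ge0$ for which (2) is a Shannon inequality form a polyhedron. It contains the all-ones vector, because the conditionals mention every variable. Let $\mathcal I_\Gamma$ be its set of vertices. By linear programming duality,
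$$\Lambda_\Gamma(\mathbf a,\mathbf b)=\max\{h(\mathbf X): h\text{ a polymatroid},\ h(\mathbf U_i)\le a_i,\ h(\mathbf V_i|\mathbf U_i)\le b_i\ \text{ for all } i\}.\tag{5}$$

The next two known results are used only for Theorem 1.3. Both are the special case of [1] in which the statistics are cardinalities and maximum degrees.

**Fact 3.1** ([1, Sec. 6]). *If all conditionals are simple, every box $\mathbf z$ contains a database with $\log|Q(\mathbf D)|\ge\Lambda_\Gamma(\mathbf z)-2^n$.*

**Fact 3.2** ([1, Theorem 5.2 and Appendix D.2]; see also [4]). *Let $(\mathbf a,\mathbf b)$ be a box with positive coordinates, and let $\eta>0$. There are a valid inequality (2), an integer $k\ge1$, and a database in the box $(k\mathbf a,k\mathbf b)$ with $\log|Q(\mathbf D)|\ge k(\boldsymbol\alpha\cdot\mathbf a+\boldsymbol\beta\cdot\mathbf b-\eta)$.*

## 4 Proof of Theorem 1.1

We first show that condition (3) implies all the norm constraints.

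**Lemma 4.1.** *If $(\mathbf a,\mathbf b)$ fits $\mathbf f$, then $C_i(2^{b_i})\ge1$ in every outcome, and $\mathbb E[a_i/p+b_i]\le\log\|f_i\|_p$ for all $p\in(0,\infty]$.*

*Proof.* If $2^{b_i}=d$ with positive probability, then (3) shows that the integer $C_i(d)$ is positive. In particular $2^{b_i}\le f_i(1)$, which settles $p=\infty$. For finite $p$, integrate (3) over $d>0$ with weight $p\,d^{p-1}$. This gives $\mathbb E\,2^{a_i+pb_i}\le\sum_rf_i(r)^p$, and Jensen's inequality completes the proof. ∎

*Proof of Theorem 1.1.* Item 2 follows from the lemma by taking expectations.

For item 1, assume $T=Q(\mathbf D)$ is nonempty and draw $t$ uniformly from $T$. Let $P_i$ be the distribution of $t[\mathbf U_i]$, and let $\deg_i$ denote degrees in the guard. Give $t$ the box
$$a_i(t)=\log\frac1{P_i(t[\mathbf U_i])},\qquad b_i(t)=\log\deg_i(t[\mathbf U_i]).$$
The left side of (3) then counts the values in $\Pi_{\mathbf U_i}(T)$ of degree at least $d$. So this random box fits $\mathbf f$.

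Assign each tuple to a member of $\mathcal I$ that attains the minimum defining $\Lambda_{\mathcal I}$ at its box. Let $T_v\neq\emptyset$ be the set of tuples assigned to $v=(\boldsymbol\alpha,\boldsymbol\beta)$, and let $h_v$ be the entropic vector of the uniform distribution on $T_v$. Then
$$h_v(\mathbf U_i)\le\mathbb E[a_i\mid T_v],\qquad h_v(\mathbf V_i|\mathbf U_i)\le\mathbb E[b_i\mid T_v].$$
The first inequality is (4) with $\omega=P_i$. The second holds because, given $\mathbf U_i=\mathbf u$, the variables $\mathbf V_i$ take at most $\deg_i(\mathbf u)$ values.

Applying inequality $v$ to $h_v$ gives $\log|T_v|\le\mathbb E[\Lambda_{\mathcal I}\mid T_v]$. With $q_v=|T_v|/|T|$, we conclude that
$$\log M_{\mathcal I}(\mathbf f)\ge\mathbb E\,\Lambda_{\mathcal I}\ge\sum_vq_v\log(q_v|T|)\ge\log|T|-\log|\mathcal I|.\qquad∎$$

## 5 Computing the Bound

Let $P=\lceil\log N\rceil$. Introduce a variable $x_{\mathbf a,\mathbf b}\ge0$ for each box in $\{0,\dots,P\}^{2s}$, and consider the program
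$$\begin{aligned}\text{maximize }&\sum x_{\mathbf a,\mathbf b}\,\Lambda_{\mathcal I}(\mathbf a,\mathbf b)\\ \text{subject to }&\sum x_{\mathbf a,\mathbf b}=1,\\ &\sum_{(\mathbf a,\mathbf b):\,b_i\ge k}2^{a_i}x_{\mathbf a,\mathbf b}\le C_i(2^k)\qquad(i\in[s],\ 0\le k\le P).\end{aligned}$$

**Proposition 5.1.** *Let $\gamma$ be the largest coefficient in $\mathcal I$. The optimum lies between $\log M_{\mathcal I}(\mathbf f)-3s\gamma$ and $\log M_{\mathcal I}(\mathbf f)$.*

*Proof.* A feasible solution is a random box. It fits $\mathbf f$, because each $b_i$ is an integer and $C_i$ is non-increasing.

Conversely, take a random box that fits $\mathbf f$. Replace $a_i$ by $\min(\lfloor a_i\rfloor,P)$ and $b_i$ by $\lfloor b_i\rfloor$, which is at most $P$ by Lemma 4.1. Decreasing coordinates preserves (3), so the result is feasible. Each $b_i$ drops by at most 1. Each $a_i$ drops by at most $1+2^{a_i-P}$, whose mean is at most 2 because $\mathbb E\,2^{a_i}\le C_i(1)\le N$. Hence $\mathbb E\,\Lambda_{\mathcal I}$ drops by at most $3s\gamma$. ∎

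For $\mathcal I_\Gamma$ there is no need to list the vertices, since each objective coefficient is given by (5). For simple conditionals, (5) can be solved in time polynomial in the query size [11].

## 6 Simple Degree Sequences

### 6.1 Bag Queries

We prove the lower bound in Theorem 1.2 by turning a random box into one database. All relations will be supported on the leaves of a common binary tree, and the value of a variable $X$ at a leaf will be an ancestor at depth about $h(X)$.

The main observation is that a value at depth $\ell$ never needs a rank above $2^\ell$. After rounding ranks to powers of two, there are only polynomially many kinds of nodes at depth $\ell$, while there are $2^\ell$ nodes. The rounding losses therefore form a convergent series.

Let $\mathbf X'$ be the set of variables other than the row identifiers. Fix an integer $\ell_0\ge1$ such that
$$\sum_{\ell\ge\ell_0}(\ell+2)^{2n}2^{-\ell}\le\tfrac12.\tag{6}$$

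A *type* $\tau$ assigns to each $X\in\mathbf X'$ integers $\ell_X\ge\ell_0$ and $0\le k_X\le\ell_X$, such that $f_i(2^{k_X})\ge1$ whenever $\mathbf U_i=\{X\}$. We think of $\ell_X$ as a depth and of $2^{k_X}$ as a rank.

Let $\mu_j(\tau)$ be the minimum, over the conditionals $i$ guarded by $R_j$, of
$$\ell_X+\log f_i(2^{k_X})\ \text{ if }\mathbf U_i=\{X\},\qquad \log f_i(1)\ \text{ if }\mathbf U_i=\emptyset.$$
There is at least one such conditional, because some conditional mentions $Z_j$.

For $\ell\ge0$, call two atoms adjacent if they share a variable with $\ell_X>\ell$, and let $\kappa_\ell(\tau)$ be the number of connected components. The *value* of $\tau$ is
$$G(\tau)=\sum_{j\in[m]}\mu_j(\tau)-\sum_{\ell\ge0}\big(m-\kappa_\ell(\tau)\big).$$

**Lemma 6.1.** *There is a constant $c_0>0$ with the following property. Let $(\mathbf a,\mathbf b)$ fit $\mathbf f$ and let $L=\mathbb E\,\Lambda_\Gamma(\mathbf a,\mathbf b)$. Then there are a finitely supported random type $\tau$, a real $g$ and an integer $\lambda\ge1$ such that $G(\tau)\ge g$ always, $2^g\lambda^{-n}\ge c_02^L$, and*
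$$\mathbb E\big[2^{\ell_X}\mathbf 1\{k_X\le k\}\big]\le\lambda2^k\qquad\text{for all }X\in\mathbf X'\text{ and integers }k\ge0.\tag{7}$$

*Proof.* For each outcome choose an optimal polymatroid $h$ in (5). The random box with coordinates $h(\mathbf U_i)$ and $h(\mathbf V_i|\mathbf U_i)$ also fits $\mathbf f$. Put $d_i=2^{h(\mathbf V_i|\mathbf U_i)}$ and $r_i=C_i(d_i)$. Lemma 4.1 gives $r_i\ge1$, and so $f_i(r_i)\ge d_i$. Define
$$\ell_X=\ell_0+\lceil h(X)\rceil,\qquad k_X=\min\big(\{\ell_X\}\cup\{\lfloor\log r_i\rfloor:\mathbf U_i=\{X\}\}\big).$$
Then $f_i(2^{k_X})\ge d_i$ when $\mathbf U_i=\{X\}$, and $f_i(1)\ge d_i$ when $\mathbf U_i=\emptyset$. So we have a type, and $\mu_j\ge h(\mathbf Y_j)$ for all $j$.

*Ranks.* If $k_X\le k$, then either $\ell_X\le k$, or $r_i<2^{k+1}$ for some $i$ with $\mathbf U_i=\{X\}$. The first event contributes at most $2^k$ to the expectation in (7). For the event $r_i<2^{k+1}$, apply (3) with $d$ equal to the smallest value of $d_i$ on that event. This gives $\mathbb E[2^{h(X)}\mathbf 1\{r_i<2^{k+1}\}]\le2^{k+1}$. Hence (7) holds with $\lambda_0=1+s2^{\ell_0+2}$ in place of $\lambda$.

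*Mean value.* Join any two atoms that contain $X$ by an edge of weight $\ell_X$, and take a maximum-weight spanning forest of this multigraph. By Kruskal's algorithm it has $m-\kappa_\ell$ edges of weight greater than $\ell$. Its total weight is therefore $\sum_\ell(m-\kappa_\ell)$.

Root its trees and add the atoms one at a time, parents first. A root $R_j$ increases $h$ by at most $h(\mathbf Y_j)$. By submodularity, an atom attached through $X$ increases $h$ by at most $h(\mathbf Y_j)-h(X)$. Since $h(X)\ge\ell_X-\ell_0-1$, we obtain $h(\mathbf X)\le G+m(\ell_0+1)$. So $\mathbb E\,G\ge L':=L-m(\ell_0+1)$.

*Conditioning.* Let $G^*:(0,1]\to\mathbb R$ be the non-increasing rearrangement of $G$. As $\int_0^1\log(1/u)\,du<2$, some $u$ satisfies
$$g:=G^*(u)\ge L'-2n+n\log(1/u).$$
Condition on the event $G\ge g$, which has probability at least $u$. Now (7) holds with $\lambda=\lceil\lambda_0/u\rceil\le2\lambda_0/u$, and $2^g\lambda^{-n}\ge2^{L'}(8\lambda_0)^{-n}$. ∎

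Fix this random type, and let $\Delta\ge\ell_0$ be an integer that bounds all its depths $\ell_X$. The *$\ell$-prefix* of a type records $(\ell_X,k_X)$ for the variables with $\ell_X\le\ell$, and marks the other variables as *open*. There are at most $(\ell+2)^{2n}$ possible $\ell$-prefixes.

**Lemma 6.2.** *There are a set $\Theta$ containing at least half of the leaves of the complete binary tree of depth $\Delta$, and for each $\theta\in\Theta$ a type $\tau(\theta)$ in the support of $\tau$, such that:*

1. *All leaves of $\Theta$ below a node of depth $\ell$ have the same $\ell$-prefix, called the label of the node.*
2. *At most $2^\ell\Pr(\pi)$ nodes of depth $\ell$ have label $\pi$, where $\Pr(\pi)$ is the probability that $\tau$ has $\ell$-prefix $\pi$.*

*Proof.* Label the root with the unique $0$-prefix and proceed downwards. Suppose that $y$ nodes of depth $\ell-1$ have label $\pi$. For each $\ell$-prefix $\pi'$ extending $\pi$, give the label $\pi'$ to $\lfloor2y\Pr(\pi')/\Pr(\pi)\rfloor$ of their $2y$ children. Delete the remaining children with their subtrees. Both properties follow by induction, with $\Theta$ the set of surviving leaves.

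Nothing is deleted at depths $\ell<\ell_0$, where there is only one prefix. At any other depth $\ell$, rounding deletes at most one node per $\ell$-prefix. Each such node accounts for a fraction $2^{-\ell}$ of the leaves, so by (6) at least half of the leaves survive. ∎

From now on we keep only nodes with a descendant in $\Theta$. For $\theta\in\Theta$, let $X(\theta)$ be its ancestor at depth $\ell_X$, with $\ell_X$ taken from $\tau(\theta)$. These nodes are the *values* of $X$. The label of a value $x$ records $\ell_X$ and $k_X$, and every leaf $\theta$ below $x$ has $X(\theta)=x$. Summing Lemma 6.2(2) over depths and labels and using (7), we find that
$$X\text{ has at most }\lambda2^k\text{ values with }k_X\le k.\tag{8}$$

Define a weighted table $A_j$ over $\mathbf Y_j'=\mathbf Y_j\setminus\{Z_j\}$ as follows. Each leaf $\theta$ adds the weight $2^{\mu_j(\tau(\theta))-\Delta}$ to the tuple $(X(\theta))_{X\in\mathbf Y'_j}$. A value of $X$ has at most $2^{\Delta-\ell_X}$ leaves below it. So, for every conditional $i$ guarded by $R_j$, the definition of $\mu_j$ gives:
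$$\begin{aligned}&\text{if }\mathbf U_i=\{X\},\text{ each value of }X\text{ has weight at most }f_i(2^{k_X})\text{ in }A_j;\\&\text{if }\mathbf U_i=\emptyset,\text{ the total weight of }A_j\text{ is at most }f_i(1).\end{aligned}\tag{9}$$

Let $J=\sum_{\mathbf x}\prod_jA_j(\mathbf x[\mathbf Y'_j])$ be the weighted size of the join.

**Lemma 6.3.** $J\ge2^{g-m}$.

*Proof.* Call $(\theta_1,\dots,\theta_m)\in\Theta^m$ *compatible* if $X(\theta_j)=X(\theta_{j'})$ whenever atoms $j$ and $j'$ share $X$. Then $J$ is the sum of $\prod_j2^{\mu_j(\tau(\theta_j))-\Delta}$ over compatible tuples. We construct a random compatible tuple of large entropy and apply (4).

For a node $v$, let $\mathcal P(v)$ be the partition of the atoms into components, where two atoms are adjacent if they share a variable that is open at $v$. The partition at a child refines the partition at its parent.

Start every atom at the root and move all atoms down one level at a time. We maintain the following invariant: if atom $j$ is at node $v$, then its whole block in $\mathcal P(v)$ is at $v$. These blocks partition the atoms, and we call them *groups*. In each step, every group independently moves to a child of its node, chosen with probability proportional to the number of leaves of $\Theta$ below that child. Refinement preserves the invariant.

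Let $\theta_j$ be the leaf reached by atom $j$. Each $\theta_j$ is uniform on $\Theta$. Atoms that share $X$ move together as long as $X$ is open, so they reach the same value of $X$. The tuple is therefore compatible.

Let $e(v)\le1$ be the entropy of the choice of a child at $v$. Let $\theta$ be uniform on $\Theta$, and let $\theta^\ell$ be its ancestor at depth $\ell$. The final leaves determine all the choices. By the chain rule, the entropy of the tuple is the expected sum of $e(v)$ over all steps and groups.

Divide the term of each group equally among its atoms. The share of atom $j$ depends only on its own node, which at depth $\ell$ is distributed as $\theta^\ell$. At a fixed node $v$, the shares of all $m$ atoms would sum to $e(v)|\mathcal P(v)|$. Hence
$$H(\theta_1,\dots,\theta_m)=\sum_{\ell<\Delta}\mathbb E\big[e(\theta^\ell)\,\kappa_\ell(\tau(\theta))\big].$$

Now $\sum_{\ell<\Delta}\mathbb E[1-e(\theta^\ell)]=\Delta-\log|\Theta|\le1$, and $\kappa_\ell\le m$. So this entropy is at least $\sum_{\ell<\Delta}\mathbb E\,\kappa_\ell-m$. Since $\kappa_\ell=m$ for $\ell\ge\Delta$, inequality (4) gives
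$$\log J\ge\sum_{\ell<\Delta}\mathbb E\,\kappa_\ell-m+\sum_j\mathbb E\,\mu_j-m\Delta=\mathbb E\,G(\tau(\theta))-m\ge g-m.\qquad∎$$

*Proof of Theorem 1.2.* The upper bound is Theorem 1.1. For the lower bound, it remains to enforce $\mathbf f$ exactly and to make the weights integral.

Sort the values of each $X$ by increasing $k_X$, and deal them cyclically into $\lambda$ classes. The $r$-th value of a class has overall position greater than $(r-1)\lambda$. By (8) it satisfies $2^{k_X}\ge r$. By (9), its weight for a conditional $i$ on $X$ is then at most $f_i(r)$. Keep one class for each variable. Some choice of classes retains a fraction at least $\lambda^{-n}$ of $J$.

Each table now satisfies constraints with integer capacities: $f_i(r)$ for the $r$-th value of a column, and $f_i(1)$ for a table size. Every tuple occurs in at least one and at most $s$ of these constraints. With the other tables fixed, $J$ is linear in $A_j$ with non-negative coefficients.

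We round $A_j$ by the standard greedy method (cf. [14]). Process its tuples by decreasing coefficient, and give each the largest integer multiplicity that the remaining capacities allow. After any initial segment of the order, each tuple of the segment lies in a saturated constraint. The old weight of the segment is thus at most the total capacity of the saturated constraints, which is at most $s$ times its new weight. By summation by parts, $J$ shrinks by a factor of at most $s$.

Round the $m$ tables in turn, and represent multiplicities by distinct row identifiers. The resulting database satisfies $\mathbf f$, and its output has size at least
$$s^{-m}\lambda^{-n}2^{g-m}\ge c_0(2s)^{-m}2^L.$$
Taking the supremum over random boxes that fit $\mathbf f$ proves the theorem. ∎

### 6.2 Set Semantics

The construction above repeats tuples, so it needs the row identifiers. Without them we realize a single, well-chosen box. The next two lemmas hold for arbitrary conditionals.

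**Lemma 6.4.** *Let $x,y,n_i,d_i$ be positive integers. Suppose that for each $i$ the guard in $\mathbf D$ has at most $xn_i$ values of $\mathbf U_i$, all of degree at most $yd_i$. Then some subinstance has at most $n_i$ values, all of degree at most $d_i$, for each $i$, and retains a fraction at least $(xy)^{-s}$ of the output.*

*Proof.* For each $i$, color the $\mathbf U_i$-values with $x$ colors, each used at most $n_i$ times. For each such value, color its $\mathbf V_i$-values with $y$ colors, each used at most $d_i$ times. Every output tuple receives one of $(xy)^s$ color vectors. Keep the input tuples that agree with the most frequent vector. ∎

**Lemma 6.5.** *Let $\delta,c_1\ge0$. Suppose that every box $\mathbf z$ contains a database with $\log|Q(\mathbf D)|\ge\Lambda_{\mathcal I}(\mathbf z)-\delta\|\mathbf z\|_\infty-c_1$. Then*
$$W(\mathbf f)\ge2^{-c_1-s}N^{-\delta}(1+sK)^{-s-\delta}M_{\mathcal I}(\mathbf f).$$

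*Proof.* Let $\mathbf z=(\mathbf a,\mathbf b)$ fit $\mathbf f$. Put
$$d_i=2^{\lfloor b_i\rfloor},\qquad n_i=C_i(d_i)\ge1,\qquad S=1+\sum_i2^{a_i}/n_i.$$
The variable $n_i$ takes at most $K$ values. For each of them, apply (3) at the smallest $d_i$ that produces it. This shows that the value contributes at most 1 to $\mathbb E[2^{a_i}/n_i]$. So $\mathbb E\,S\le1+sK$, and by Jensen's inequality some outcome satisfies
$$\Lambda_{\mathcal I}(\mathbf z)-(s+\delta)\log S\ge\mathbb E\,\Lambda_{\mathcal I}-(s+\delta)\log(1+sK).$$

In this outcome $\|\mathbf z\|_\infty\le\log N+\log S$. Take the database given by the hypothesis, and apply Lemma 6.4 with $x=\lfloor S\rfloor$ and $y=2$. The result has at most $C_i(d_i)$ values, of degree at most $d_i$, so it satisfies $\mathbf f$. The logarithm of its output size is at least
$$\Lambda_{\mathcal I}(\mathbf z)-(s+\delta)\log S-\delta\log N-c_1-s.$$
Combining the two displays and taking the supremum proves the lemma. ∎

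Theorem 1.3(1) follows from Fact 3.1 and Lemma 6.5 with $\delta=0$. Item 2 is proved in Appendix A. We end the section by showing that Theorem 1.2 does not extend to set semantics.

**Example 6.6.** Let $Q=A(X,X')\wedge R(X,Y)\wedge B(Y,Y')$ and $k\ge2$. Every sequence consists of blocks $j=0,\dots,k$, and block $j$ has $k^{2j}$ entries. These entries equal $k^{k-j}$ for $(X'|X)$ and $(Y'|Y)$, and equal $k^{2(k-j)+1}$ for $(Y|X)$ and $(X|Y)$. Thus $K=k+1$.

Choose $j$ uniformly from $[k]$. Take the box of the product database in which $X,Y,X',Y'$ have $k^{2j+1}$, $k^{2(k-j)+1}$, $k^{k-j}$ and $k^j$ values. This random box fits $\mathbf f$, so $M_\Gamma\ge k^{3k+2}$.

Now let $\mathbf D\models\mathbf f$. Give each value of $X$ or $Y$ in the output the smaller of its two block numbers as its class. Class $j$ has at most $2k^{2j}$ values. Between classes with $j+j'=u$, the set $R$ has at most $\min(4k^{2u},2k^{2k+1})$ tuples, and each extends to at most $k^{2k-u}$ outputs. There are at most $k+1$ pairs of classes for each $u$. Summing two geometric series gives $W\le12(k+1)k^{3k}$. Hence $M_\Gamma/W=\Omega(K)$.

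## 7 Conclusions

Letting each output tuple choose its own information inequality extends the $\ell_p$ theorem to entire degree sequences. For self-join-free bag queries with column statistics, the resulting bound is the worst-case output size up to a constant, whatever the shape of the query.

The constants in our proofs are large, and we have not evaluated the bound experimentally. Under set semantics with simple statistics a polylogarithmic gap remains, and Example 6.6 shows that closing it requires more than condition (3).

## References

1. M. Abo Khamis, V. Nakos, D. Olteanu, D. Suciu. Join size bounds using $\ell_p$-norms on degree sequences. PODS 2024. arXiv:2306.14075.
2. M. Abo Khamis, V. Nakos, D. Olteanu, D. Suciu. Information theory strikes back: new development in the theory of cardinality estimation. arXiv:2503.03290.
3. M. Abo Khamis, K. Deeds, D. Olteanu, D. Suciu. Pessimistic cardinality estimation. arXiv:2412.00642.
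4. M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive Datalog have to do with one another? PODS 2017.
5. M. Abo Khamis, H. Q. Ngo, D. Suciu. PANDAExpress: a simpler and faster PANDA algorithm. arXiv:2512.10217.
6. A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. SIAM J. Comput. 42(4), 2013.
7. C. K. Chow, C. N. Liu. Approximating discrete probability distributions with dependence trees. IEEE Trans. Inf. Theory 14(3), 1968.
8. K. Deeds, D. Suciu, M. Balazinska, W. Cai. Degree sequence bound for join cardinality estimation. ICDT 2023. arXiv:2201.04166.
9. K. Deeds, D. Suciu, M. Balazinska. SafeBound: a practical system for generating cardinality bounds. Proc. ACM Manag. Data 1(1), 2023.
10. C. He et al. PartBound: optimizing shared partitions for cardinality bounds. arXiv:2612.45119.
11. S. Im, B. Moseley, H. Q. Ngo, K. Pruhs. Efficient algorithms for cardinality estimation and conjunctive query evaluation with simple degree constraints. PODS 2025. arXiv:2504.02770.
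12. M. Joglekar, C. Ré. It's all a matter of degree: using degree information to optimize multiway joins. ICDT 2016. arXiv:1508.01239.
13. S. Kopparty, B. Rossman. The homomorphism domination exponent. European J. Combin. 32(7), 2011.
14. B. Korte, D. Hausmann. An analysis of the greedy heuristic for independence systems. Ann. Discrete Math. 2, 1978.
15. Y.-T. Lin, H.-P. Wang. Ambidextrous degree sequence bounds for pessimistic cardinality estimation. arXiv:2510.04249.
16. Y.-T. Lin, H.-P. Wang. Sidorenko-inspired pessimistic estimation. arXiv:2604.14647.
17. H. Zhang, C. Mayer, M. Abo Khamis, D. Olteanu, D. Suciu. LpBound: pessimistic cardinality estimation using $\ell_p$-norms of degree sequences. SIGMOD 2025. arXiv:2502.05912.

## A Tightness for Arbitrary Conditionals

*Proof of Theorem 1.3(2).* Choose $\eta>0$ such that $1/\eta$ is an integer and $\delta:=(2s+1)\eta\le\varepsilon/2$. Apply Fact 3.2 to each point $\mathbf z'$ of the finite grid $\{\eta,2\eta,\dots,1\}^{2s}$. This gives an inequality, an integer $k_{\mathbf z'}$ and a database $\mathbf D_{\mathbf z'}$. Let $\mathcal I$ consist of these inequalities, and let $c_2=\max_{\mathbf z'}\log|Q(\mathbf D_{\mathbf z'})|$.

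We verify the hypothesis of Lemma 6.5. For the box $\mathbf 0$, take the database with one tuple per relation and one output. For any other box $\mathbf z=(\mathbf a,\mathbf b)$, let $t=\|\mathbf z\|_\infty$, and choose a grid point with $\mathbf z/t\le\mathbf z'\le\mathbf z/t+\eta\mathbf 1$.

Take the direct product of $\lfloor t/k_{\mathbf z'}\rfloor$ copies of $\mathbf D_{\mathbf z'}$, where the empty product is the one-output database. Numbers of values, maximum degrees and output sizes all multiply under direct products. So this database lies in the box $\mathbf z+\eta t\mathbf 1$. Since $\Lambda_{\mathcal I}$ is monotone and homogeneous, the logarithm of its output size is at least
$$t\big(\Lambda_{\mathcal I}(\mathbf z')-\eta\big)-c_2\ge\Lambda_{\mathcal I}(\mathbf z)-\eta t-c_2.$$

Apply Lemma 6.4 with $n_i=\lfloor2^{a_i}\rfloor$, $d_i=\lfloor2^{b_i}\rfloor$ and $x=y=\lceil2^{\eta t+1}\rceil\le2^{\eta t+2}$. We obtain a database in the box $\mathbf z$ with
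$$\log|Q(\mathbf D)|\ge\Lambda_{\mathcal I}(\mathbf z)-\delta t-c_2-4s.$$
Lemma 6.5 now applies. As $K\le1+\log N$, we have $(1+sK)^{s+\delta}=O(N^{\varepsilon/2})$, and the theorem follows. ∎
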